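# A Short Proof of the LPCC Test for Unbounded Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a feasible, possibly nonconvex quadratic program (QP) whose recession cone lies in the nonnegative orthant, as can always be arranged by splitting the variables. Hu, Mitchell and Pang proved that such a QP is unbounded below exactly when a certain linear program with linear complementarity constraints (LPCC) has a feasible solution of negative value. This paper gives a short proof of their theorem that relies only on Farkas' lemma and the attainment of minima on compact sets. The required solution of the LPCC consists of a point and a recession direction of a single polyhedron. The proof also shows that one vector of multipliers in the LPCC can be set to zero without any copositivity assumption, and that one complementary pair per constraint of the QP is enough.

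## 1 Introduction

The first task in the global resolution of a feasible nonconvex quadratic program is to decide whether it is bounded below. If it is, a minimum is attained (Frank and Wolfe [2]) and can be found by solving an LPCC built from the Karush-Kuhn-Tucker (KKT) conditions (Giannessi and Tomasin [3]). If it is not, the objective is unbounded on some feasible ray (Eaves [1]). Hu, Mitchell and Pang [4, Theorem 3] showed that, once the recession cone has been placed in the nonnegative orthant, the decision itself can be made by solving an LPCC. Their theorem gives more than the existence of a ray, because the origin and the direction of the ray must satisfy two coupled complementarity systems.

The proof in [4] obtains the two systems from two optimization problems. The first is a truncation of the QP, whose extra multiplier is shown to be positive by a result of Luo and Tseng [6]. To reach the second, the authors take a sequence of truncated minimizers on a common face, resolve them into bounded parts and recession parts, extract a limiting direction, and determine the sign of its curvature. They then minimize the quadratic form over the truncated recession cone of the face, arrange that the minimizer is nonzero, and rescale its KKT conditions. We know of no other proof of the theorem. (Our comparisons and theorem numbers refer to the preprint version of [4].)

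The observation behind the present paper is that the second system can be obtained by deleting the constant terms from the first. It is therefore solved by a recession direction of a polyhedral piece of the first system, and linear programming supplies that direction. This removes the subsequences, the resolution of the face, the limiting direction, the curvature estimate, and the second quadratic program. None of the theorems of [1, 2, 3, 6] is invoked.

Several ingredients are borrowed. The truncation, the selection of one among finitely many sets of binding constraints, and the easy implication of the theorem come from [4]. The identity (6) below is the standard calculation behind [6, Lemma 3.1]. It appears recently in Lee, Li and Pham [5, Claims 3.1 and 3.2], who use polyhedral pieces of parametric KKT systems to extend the Frank-Wolfe theorem. Reading an unbounded direction from a ray of an augmented complementarity system is in the spirit of Eaves' use of Lemke's algorithm [1], although no pivoting is needed here.

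The paper is arranged as follows. Section 2 fixes the setting and explains the idea. Section 3 proves the theorem and draws two consequences, and Section 4 concludes.

## 2 Preliminary Discussion

Let $Q\in\mathbb R^{n\times n}$ be symmetric, $A\in\mathbb R^{m\times n}$, $c\in\mathbb R^n$, and $b\in\mathbb R^m$. The QP under study is

$$
\begin{array}{ll}
\underset{x\in\mathbb R^n}{\text{minimize}} & q(x)\equiv \tfrac12\,x^TQx+c^Tx\\
\text{subject to} & Ax\le b.
\end{array}\tag{1}
$$

Its feasible set is denoted by $X$. We adopt the standing assumptions of [4, Section 2]:

$$
X\neq\emptyset\qquad\text{and}\qquad \mathcal D\equiv\{d: Ad\le 0\}\subseteq\mathbb R^n_+ .\tag{2}
$$

Every feasible QP satisfies (2) after the substitution $x=x^+-x^-$ with $x^\pm\ge0$. We write $\mathbf 1_n$ for the vector of ones, $u\perp v$ for $u^Tv=0$, and $\bar\alpha$ for the complement of an index set $\alpha\subseteq\{1,\dots,m\}$.

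Farkas' lemma [7, Chapter 7] states that if $g^Tv\le0$ whenever $Mv\le 0$, then $g=M^Tu$ for some $u\ge0$. We need two of its textbook consequences.

**Proposition 1.** Let $P=\{z: Mz\le h\}$.

(a) If $z$ minimizes a differentiable function $f$ on $P$, then $\nabla f(z)+M^Tu=0$ for some $u$ with $0\le u\perp h-Mz$.

(b) If $g^Tz$ is unbounded above on $P$, then some $v$ satisfies $Mv\le0$ and $g^Tv=1$.

**Proof.** For (a), apply Farkas' lemma to $-\nabla f(z)$ and the rows of $M$ that are binding at $z$. If the vector in (b) did not exist, the lemma would give $g=M^Tu$ with $u\ge 0$, so that $g^Tz\le u^Th$ on $P$. □

Equations may appear in the description of $P$, since each is a pair of inequalities.

Under (2), every truncation

$$
X_\rho\equiv\{x\in X:\mathbf 1_n^Tx\le\rho\},\qquad\rho\in\mathbb R,
$$

is compact. Indeed, it is closed, and if it were unbounded, part (b) applied to one of the functions $\pm x_i$ would give a nonzero $d\in\mathcal D$ with $\mathbf 1_n^Td\le0$, contrary to (2).

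### 2.1 The underlying idea

Write down the KKT conditions for minimizing $q$ on $X_\rho$, with $t$ as the multiplier of the truncating constraint, and discard the conditions that mention $\rho$. What remains describes a union of finitely many polyhedra, one for each $\alpha\subseteq\{1,\dots,m\}$:

$$
P_\alpha\equiv\left\{(x,\xi,t):\ 
\begin{array}{l}
0=c+Qx+A^T\xi+t\,\mathbf 1_n\\
Ax\le b,\quad (b-Ax)_\alpha=0\\
\xi\ge0,\quad \xi_{\bar\alpha}=0,\quad t\ge0
\end{array}\right\}.\tag{3}
$$

We call these the *pieces*, and regard $q$ as a function on them through the component $x$. The recession directions $(d,\lambda,s)$ of a nonempty piece are the solutions of the homogeneous version of (3):

$$
\begin{array}{l}
0=Qd+A^T\lambda+s\,\mathbf 1_n\\
Ad\le 0,\quad (Ad)_\alpha=0\\
\lambda\ge0,\quad\lambda_{\bar\alpha}=0,\quad s\ge0.
\end{array}\tag{4}
$$

Together, (3) and (4) will supply the equations and complementarity conditions of the LPCC.

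For illustration, take the example of [4, Section 2.1] with its constant term removed: $q(x)=x_1x_2-x_1-x_2$, $A=-I$, and $b=0$. The piece $P_{\{1\}}$ is the half-line

$$
x=(0,\tau),\qquad \xi=(\tau,0),\qquad t=1,\qquad \tau\ge0,
$$

on which $q=-\tau$. Its direction, $d=(0,1)$, $\lambda=(1,0)$, $s=0$, gives both the unbounded direction of the QP and the accompanying multipliers.

## 3 The Equivalence Theorem

The LPCC of Hu, Mitchell and Pang [4, (10)] is

$$
\begin{array}{ll}
\underset{(x,d,\xi,\lambda,\mu,t,s)\in\mathbb R^{2n+3m+2}}{\text{minimize}} & -t\\
\text{subject to} & 0=c+Qx+A^T\xi+t\,\mathbf 1_n\\
& 0=Qd+A^T\lambda-A^T\mu+s\,\mathbf 1_n\\
& 0\le\xi\perp b-Ax\ge0\\
& 0\le\mu\perp b-Ax\ge0\\
& 0\le\lambda\perp -Ad\ge0\\
& 0\le\xi\perp -Ad\ge0\\
& 0\le\mu\perp -Ad\ge0\\
& 0\le s,\quad \mathbf 1_n^Td\ge1.
\end{array}\tag{5}
$$

The first sentence of the following result is their theorem. The second is a by-product of our proof.

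**Theorem 2.** Under (2), the QP (1) is unbounded below if and only if the LPCC (5) has a feasible solution with $t>0$, that is, with a negative objective value. When such a solution exists, it can be chosen with $\mu=0$ and $\lambda\perp b-Ax$.

**Proof.** Let $q$ be unbounded below on $X$. Given $y\in X$, let $x$ minimize $q$ on the compact set $X_\rho$ with $\rho=\mathbf 1_n^Ty$. Then $q(x)\le q(y)$, and by Proposition 1(a), $x$ and its multipliers lie in the piece indexed by $\{i:(b-Ax)_i=0\}$. There are finitely many pieces, so $q$ is unbounded below on one of them, say $P_\alpha$.

*The point.* If $t$ vanished throughout $P_\alpha$, any two of its points $(x,\xi,0)$ and $(x',\xi',0)$ would satisfy

$$
q(x')-q(x)=\tfrac12\big[(c+Qx)+(c+Qx')\big]^T(x'-x)=-\tfrac12(\xi+\xi')^TA(x'-x)=0,\tag{6}
$$

because $\xi+\xi'$ vanishes on $\bar\alpha$ and $A(x'-x)$ vanishes on $\alpha$. As $q$ is not constant on $P_\alpha$, there is a point $(x,\xi,t)\in P_\alpha$ with $t>0$.

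*The direction.* Since $q$ is bounded below on each $X_\rho$, the linear function $\mathbf 1_n^Tx$ is unbounded above on $P_\alpha$. By Proposition 1(b), the system (4) has a solution $(d,\lambda,s)$ with $\mathbf 1_n^Td=1$.

Now $\xi$ and $\lambda$ vanish on $\bar\alpha$, while $b-Ax$ and $Ad$ vanish on $\alpha$. Each of the first two vectors is therefore orthogonal to each of the last two. With $\mu=0$, the point and the direction satisfy all the constraints of (5), and also $t>0$ and $\lambda\perp b-Ax$.

For the converse, take any feasible solution of (5) with $t>0$. Multiplying its two equations by $d^T$ gives

$$
(c+Qx)^Td=-t\,\mathbf 1_n^Td\qquad\text{and}\qquad d^TQd=-s\,\mathbf 1_n^Td.\tag{7}
$$

For all $\tau\ge0$ we thus have $x+\tau d\in X$ and $q(x+\tau d)\le q(x)-\tau t$, so $q$ is unbounded below on $X$. □

The condition on $\mathcal D$ in (2) cannot simply be omitted. The problem of minimizing $x$ subject to $x\le0$ is unbounded, yet (5) is infeasible for it.

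In [4, Corollary 4], the variable $\mu$ is removed under the hypothesis that $Q$ is copositive on $\mathcal D$, meaning that $d^TQd\ge0$ for all $d\in\mathcal D$. Theorem 2 removes it without that hypothesis. It also lets us merge all the complementarity conditions into $m$ scalar pairs, whereas the compact form of (5) in [4, Section 3] has $2m$.

**Corollary 3.** Under (2), the QP (1) is unbounded below if and only if the LPCC

$$
\begin{array}{ll}
\underset{(x,d,\xi,\lambda,t,s)\in\mathbb R^{2n+2m+2}}{\text{minimize}} & -t\\
\text{subject to} & 0=c+Qx+A^T\xi+t\,\mathbf 1_n\\
& 0=Qd+A^T\lambda+s\,\mathbf 1_n\\
& Ax\le b,\quad Ad\le0,\quad (\xi,\lambda,s)\ge0,\quad \mathbf 1_n^Td\ge1\\
& \xi+\lambda\ \perp\ b-A(x+d)
\end{array}\tag{8}
$$

has a feasible solution with $t>0$. If $Q$ is copositive on $\mathcal D$, then $s=0$ in every feasible solution of (8).

**Proof.** The inner product $(\xi+\lambda)^T\big[(b-Ax)+(-Ad)\big]$ is a sum of four nonnegative terms, so it is zero exactly when all four are. Hence the feasible solutions of (8) are those of (5) with $\mu=0$ and $\lambda\perp b-Ax$, and Theorem 2 applies. The last assertion follows from the second equation in (7), which holds at every feasible solution of (5). □

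The same reasoning recovers the classical results of Frank and Wolfe and of Eaves.

**Corollary 4.** Under (2), either the QP (1) has an optimal solution, or $q$ tends to $-\infty$ along a feasible ray.

**Proof.** Suppose some piece contains a point with $t>0$ and has $\mathbf 1_n^Tx$ unbounded above. Then the proof of Theorem 2 produces the ray.

Otherwise, on each nonempty piece, either $\mathbf 1_n^Tx$ is bounded above, or $t\equiv0$ and $q$ is constant by (6). For $\rho$ large enough, every value that $q$ takes on a piece is then also taken on $X_\rho$. As shown at the start of the proof of Theorem 2, for each $y\in X$ one of these values is at most $q(y)$. A minimizer of $q$ on $X_\rho$ is therefore optimal for (1). □

## 4 Concluding Remarks

For a QP satisfying the standing assumptions (2) of Hu, Mitchell and Pang, this paper has established the following:

- their characterization of unboundedness follows from choosing a point and a recession direction of one polyhedral piece of a KKT system (Theorem 2);
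- the multiplier $\mu$ can be dropped, and $m$ complementary pairs suffice (Corollary 3);
- the same argument yields the classical alternative between an optimal solution and an unbounded ray (Corollary 4).

We have not tested whether the smaller LPCC (8) is faster to solve than (5) in practice.
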